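\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title{Convergence of polarized consensus-based optimization\\
at positive temperature and its critical cooling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine the long-time limit of polarized consensus-based optimization (CBO) at positive temperature. Bungert, Roith, and Wacker proved convergence for the zero temperature limit of the mean-field equation and smooth, strongly convex objectives. For sufficiently wide Gaussian kernels we treat non-convex objectives which grow at least quadratically away from finitely many global minimizers and are smooth only near them. We consider the time-discrete algorithm, with finitely or infinitely many particles, and inverse temperatures $\beta_k=\beta_0+b\log(1+k)$. If $b$ exceeds an explicit constant, then with high probability all particles converge, and the swarm tends in the Wasserstein-2 distance to a sum of Dirac measures, exactly one next to each global minimizer. For finite swarms the constant is sharp: below it, such a limit has probability zero. If the minimizer is unique, no cooling is needed, and we also prove that solutions of the Fokker--Planck equation at a fixed temperature converge exponentially fast to a Dirac measure near the minimizer.
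\end{abstract}

\section{Introduction}

Consensus-based optimization \cite{PTTM} minimizes a function $V:\R^d\to\R$ with a swarm of particles which drift towards their mean, weighted by $e^{-\beta V}$. Since this mean is shared by all particles, the swarm returns only one point. The polarized method of Bungert, Roith, and Wacker \cite{BRW} gives each particle its own mean by inserting a kernel into the weights. The aim is a swarm which splits and settles at all global minimizers simultaneously.

The convergence theorem in \cite[Section 2.4]{BRW} concerns an idealization of this method. The number of particles is infinite, time is continuous, and $\beta=\infty$, so that the weighted mean turns into the proximal operator of $V$ and the Fokker--Planck equation becomes linear. For small noise and strongly convex $V$ with bounds on the second and third derivatives, its solutions converge in the Wasserstein-2 distance to the Dirac measure at the minimizer. Finite $\beta$, non-convex objectives, and the particle system are named there as open problems. Fornasier and Sun \cite{FS} treat non-convex objectives with many minimizers at finite $\beta$ for a related model with modified weights and an additional non-degenerate noise. They prove that the mean-field law reaches a prescribed neighborhood of the set of minimizers at a finite time.

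Infinite time horizons are delicate even for standard CBO. The global convergence results in \cite{FKR,BRV} hold up to a finite time. The error estimates for the limit point in \cite{CCTT,HJK,HHK} require well-prepared initial data. Other infinite-horizon results change the dynamics, see \cite{BDP,FHKM} and the discussion in \cite[Section 1.1]{FHKM}. Polarization adds a further difficulty: a Gaussian kernel never vanishes, so distinct clusters keep attracting each other. For the closely related self-attention dynamics, which has neither an objective nor noise, clusters persist for exponentially long times, although generically they merge in the end \cite{GKPR}.

We show that logarithmic cooling turns polarization into a true limit, and we find the critical constant. The statement resembles Hajek's theorem on simulated annealing \cite{Hajek}, with the inequality reversed: here the system has to be cooled fast enough.

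Our Lyapunov function is a free energy of pairs of particles, localized at each minimizer. It combines two known quantities. One is the total Gibbs weight $\int e^{-\beta V}\d\rho$, which is tracked in \cite{CCTT,HJK}. The other is the interaction energy which increases along blurring mean shift \cite{Cheng,YT} and self-attention dynamics \cite{GKPR}. A second ingredient is needed because drift and noise vanish together at certain points between the clusters. We prove that the Gaussian increments of the algorithm remove all particles from the vicinity of these points.

\paragraph{Main contributions}
Let $z_1,\dots,z_n$ be the global minimizers and let the kernel have variance $\kappa^2/\beta$, as in the analysis of \cite{BRW}. Under the assumptions of Section~\ref{ss:assumptions} we obtain the following results.
\begin{itemize}
\item Section~\ref{ss:FP}: For $n=1$ and fixed large $\beta$, solutions of the nonlinear Fokker--Planck equation converge exponentially fast to a Dirac measure near $z_1$ (Theorem~\ref{thm:FP}). The rate and the admissible noise level are explicit and independent of $\beta$, and the initial variance need not be small.
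\item Section~\ref{ss:convergence}: The algorithm with $J\le\infty$ particles and $\beta_k=\beta_0+b\log(1+k)$ converges with high probability to $\sum_{a=1}^np_a\delta_{y_a}$, with all $p_a>0$ and $y_a$ near $z_a$, if
\[
b>b_*:=\frac{2\kappa^2}{\min_{a\ne a'}|z_a-z_{a'}|^2}.
\]
This is our main result (Theorem~\ref{thm:main}). For $n=1$ every $b\geq0$ is allowed.
\item Section~\ref{ss:sharp}: For $n\ge2$, $J<\infty$, and $b<b_*$, such a limit has probability zero (Theorem~\ref{thm:sharp}).
\item Section~\ref{sec:examples}: We recover the theorem of \cite{BRW} without smoothness assumptions. We also show that neither the bias nor the lower bound on $\kappa$ can be removed from Theorem~\ref{thm:FP}.
\end{itemize}

\section{Models}

\subsection{Polarized consensus-based optimization}

Fix $\kappa>0$. For a probability measure $\rho$ on $\R^d$, $\beta>0$, and $x\in\R^d$ define the probability measure
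\[
\d P_x(y):=\frac{1}{Z(x)}\exp\Big(-\beta V(y)-\beta\frac{|x-y|^2}{2\kappa^2}\Big)\d\rho(y),
\]
where $Z(x)$ is the normalization. The weighted mean of \cite{BRW} and the drift are
\[
\m(x):=\int y\d P_x(y),\qquad v(x)=v_\beta[\rho](x):=\m(x)-x .
\]
The Fokker--Planck equation of polarized CBO with noise level $\sigma\ge0$ reads
\begin{equation}\label{eq:FP}
\partial_t\rho_t=-\operatorname{div}(\rho_tv_t)+\frac{\sigma^2}{2}\Delta\big(\rho_t|v_t|^2\big),\qquad v_t:=v_\beta[\rho_t].
\end{equation}
A weak solution is a narrowly continuous curve of probability measures which satisfies \eqref{eq:FP}, integrated in time, against all test functions in $C_c^\infty(\R^d)$. As in \cite{BRW}, we study any given weak solution and do not discuss existence.

\subsection{The algorithm with cooling}

The algorithm is the Euler--Maruyama scheme with step size $h>0$,
\begin{equation}\label{eq:scheme}
\boxed{x^{(i)}_{k+1}=x^{(i)}_k+h\,v_k(x^{(i)}_k)+\sigma\sqrt h\,\big|v_k(x^{(i)}_k)\big|\,\xi^{(i)}_k,\qquad v_k:=v_{\beta_k}[\rho_k].}
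\end{equation}
Here the $\xi^{(i)}_k$ are independent standard Gaussian vectors, $\rho_k:=\frac1J\sum_{i=1}^J\delta_{x^{(i)}_k}$, and
\[
\beta_k:=\beta_0+b\log(1+k),\qquad b\ge0 .
\]
Note that cooling also narrows the kernel. By $J=\infty$ we mean the mean-field version, in which there is one particle and $\rho_k$ is its law. In both cases the scheme is well defined for all $k$.

\subsection{Assumptions}\label{ss:assumptions}

Let $\Z=\{z_1,\dots,z_n\}$ and $D(x):=\operatorname{dist}(x,\Z)$. Throughout Section~\ref{sec:analysis} we assume the following.
\begin{itemize}
\item[(A1)] $V:\R^d\to[0,\infty)$ is Borel measurable, vanishes on $\Z$, and satisfies $V\ge\frac\ell2D^2$ with $K:=\kappa^2\ell>1$.
\item[(A2)] $V$ is $C^2$ near $\Z$. We denote by $\mu\ge\ell$ and $L$ the smallest and the largest eigenvalue of the matrices $\nabla^2V(z_a)$, $a=1,\dots,n$.
\item[(A3)] With $h:=0$ in the case of \eqref{eq:FP}, it holds
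\[
\nu:=\sigma^2d+h<2\,\frac{1+\kappa^2\mu}{1+\kappa^2L}.
\]
\end{itemize}
The objective may have infinitely many local minimizers, and no upper growth bound is imposed. We set
\[
\lambda:=\min\Big\{1-\frac1K,\,2-\nu\Big\}>0,\qquad
\Lambda:=\min_{a\ne a'}\frac{|z_a-z_{a'}|^2}{2\kappa^2}=\frac1{b_*}.
\]
For $n=1$ we put $\Lambda=\infty$ and $e^{-\Lambda\beta}=0$. The scale on which a measure resolves the minimizers is
\[
s_\beta(\rho):=\min\Big\{s\ge\beta^{-1/2}\,:\,\rho\big(\overline{B(z_a,s)}\big)\ge e^{-\beta s^2}\text{ for all }a\Big\}.
\]
If $\Z\subset\operatorname{supp}\rho$, then $s_\beta(\rho)\to0$ as $\beta\to\infty$. If $\rho$ has a density which is bounded away from zero near $\Z$, then $s_\beta(\rho)^2=O(\log\beta/\beta)$.

\section{Long-time analysis}\label{sec:analysis}

We first replace $V$ near each minimizer by a convex function. Let $T_a$ be the second-order Taylor polynomial of $V$ at $z_a$, and let $\zeta\in C_c^\infty(B(0,2))$ equal one on $B(0,1)$. The Hessian of
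\[
V_a:=T_a+\zeta\big((\cdot-z_a)/r_0\big)\,(V-T_a)
\]
tends to $\nabla^2V(z_a)$ uniformly as $r_0\to0$. We decrease $\mu$ and increase $L$ slightly, keeping (A3) and $\kappa^2\mu>1$. Then we can fix $r_0$ such that the balls $B(z_a,2r_0)$ are disjoint and
\[
V_a=V\ \text{ on }B(z_a,r_0),\qquad \mu\mathbb I\preccurlyeq\nabla^2V_a\preccurlyeq L\mathbb I\ \text{ on }\R^d .
\]

The data $V,d,\kappa,\sigma,h,b$ are fixed. We will choose a small radius $r\le r_0/4$ and after that a large threshold $\beta_*$. All lemmas and propositions below assume $\beta\ge\beta_*$. We write $C_*$ for constants which depend only on the data, and $c,C$ for positive constants which may also depend on $r$. None of them depends on $\beta$, $J$, or $\rho$. We put
\[
B_a:=B(z_a,r),\qquad \mathcal O:=\R^d\setminus\bigcup_aB_a,\qquad \Theta:=e^{C_0r\beta}.
\]
The constant $C_0$ depends only on the data. It is so large that, for $\beta\geq\beta_*$, the number $\Theta$ dominates the finitely many factors of the form $C\beta e^{C_*r\beta}$ which occur below. We call $\rho$ \emph{admissible} (for $\beta$) if $s_\beta(\rho)\le r^2$. Finally, $\cc_a$ denotes the barycenter of $\rho$ on $B_a$, and
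\[
S:=\sum_a\int_{B_a}|x-\cc_a|^2\d\rho,\qquad I:=\sum_a\int_{B_a}|v|^2\d\rho .
\]

\subsection{The weighted mean}

The first lemma plays the role of the quantitative Laplace principles in \cite{FKR,FS}. It requires mass only near $\Z$.

\begin{lemma}\label{lem:laplace}
Let $\rho$ be admissible and $s:=s_\beta(\rho)$. For all $x\in\R^d$ it holds
\begin{equation}\label{eq:laplace}
\int\big(|x-y|^2+KD(y)^2\big)\d P_x(y)\le-\frac{2\kappa^2}{\beta}\log Z(x)\le D(x)^2+C_*s\,(D(x)+s).
\end{equation}
In particular $|v(x)|\le D(x)+C_*s$. Furthermore:
\begin{itemize}
\item[(i)] $2x\cdot v(x)+\nu|v(x)|^2\le-\lambda|x|^2+C_*(1+|x|)$. If $\Z=\{0\}$, the last term can be replaced by $C_*s(|x|+s)$.
\item[(ii)] $|v(x)|\ge c$ whenever $r/2\le D(x)\le r$.
\item[(iii)] $\int|x-y|^2\d P_x(y)\ge c$ for all $x\in\mathcal O$.
\end{itemize}
\end{lemma}

\begin{proof}
The $P_x$-integral of $\exp(\beta V(y)+\beta|x-y|^2/2\kappa^2)$ equals $1/Z(x)$. Jensen's inequality and (A1) give the first inequality in \eqref{eq:laplace}. For the second, restrict the integral defining $Z(x)$ to the closed ball of radius $s$ around the minimizer nearest to $x$. This ball has mass at least $e^{-\beta s^2}$, and on it $V\le Ls^2/2$ and $|x-y|\le D(x)+s$.

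(i) We have $|D(y)^2-|y|^2|\le C_*(1+|y|)$, and $\int|y|\d P_x\le C_*(1+|x|)$ by \eqref{eq:laplace}. Hence \eqref{eq:laplace} yields
\[
|v|^2+K|\m|^2\le|x|^2+C_*(1+|x|),
\]
with error term $C_*s(|x|+s)$ if $\Z=\{0\}$. The claim follows from
\begin{equation}\label{eq:algebra}
2x\cdot v+\nu|v|^2=|\m|^2+(\nu-1)|v|^2-|x|^2\le(1-\lambda)\big(|v|^2+K|\m|^2\big)-|x|^2 .
\end{equation}

(ii) Translate so that the minimizer nearest to $x$ is $0$. For every $y$ we have
\[
|x-y|^2+KD(y)^2\ge|x|^2+2|x|\Big(|y|-\frac{2|x|}{1+K}\Big).
\]
Indeed, the left-hand side is at least $|x|^2-2|x||y|+|y|^2+KD(y)^2$. If $D(y)=|y|$, complete the square. Otherwise $|y|\ge2r_0\ge4|x|$, so $|y|^2\ge4|x||y|$. Integrating and using \eqref{eq:laplace} with $s\le r^2$ gives $|\m(x)|\le(\frac2{1+K}+C_*r)|x|$. This proves (ii) for small $r$.

(iii) Call the integral $q^2$. Since $D$ is $1$-Lipschitz, \eqref{eq:laplace} implies $\sqrt K(D(x)-q)\le(1+C_*r)D(x)$. As $K>1$ and $D(x)\ge r$, the claim follows.
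\end{proof}

\begin{lemma}\label{lem:cluster}
If $\rho$ is admissible, then for all $a$ and $x\in B_a$
\[
|\cc_a-z_a|\le s_\beta(\rho)+\sqrt{\Theta S},\qquad
|\m(x)-\cc_a|\le\Theta\big(S+\rho(\mathcal O)+e^{-\Lambda\beta}\big).
\]
\end{lemma}

\begin{proof}
With $s=s_\beta(\rho)$ we have $S\ge e^{-\beta s^2}(|\cc_a-z_a|-s)_+^2$, which is the first claim. Let $\gamma_x(y):=\exp(-\beta V(y)-\beta|x-y|^2/2\kappa^2)$. Then
\begin{equation}\label{eq:split}
Z(x)(\m(x)-\cc_a)=\int_{B_a}(y-\cc_a)\big(\gamma_x(y)-\gamma_x(\cc_a)\big)\d\rho(y)+\int_{\R^d\setminus B_a}(y-\cc_a)\gamma_x(y)\d\rho(y).
\end{equation}
The first integral has norm at most $C\beta S$, because $\gamma_x$ is $C\beta$-Lipschitz on $B_a$. The second integrand is bounded by $C$ on $\mathcal O$ and by $Ce^{-(\Lambda-C_*r)\beta}$ on the other balls. Finally, $Z(x)\ge e^{-C_*r\beta}$ by \eqref{eq:laplace}.
\end{proof}

We will combine this lemma with the following consequence of Young's inequality and $\lambda\le2-\nu$. For all $x,p\in\R^d$,
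\begin{equation}\label{eq:young}
2(x-p)\cdot v(x)+\nu|v(x)|^2\le-\tfrac34\lambda|x-p|^2+C_*|\m(x)-p|^2 .
\end{equation}

\subsection{The Lyapunov function}

We define the free energy $\F:=\sum_a\F_a$ by
\[
\F_a[\rho]:=-\frac1{2\beta}\log\iint e^{-\beta A_a(x,y)}\d\rho(x)\d\rho(y),\qquad
A_a(x,y):=V_a(x)+V_a(y)+\frac{|x-y|^2}{2\kappa^2}.
\]
It is nonnegative. It is also nonincreasing in $\beta$, since $\F_a=-\frac12\log\|e^{-A_a}\|_{L^\beta(\rho\otimes\rho)}$. Moreover,
\begin{equation}\label{eq:equiv}
C_*^{-1}s_\beta(\rho)^2\le\F[\rho]+\beta^{-1}\le C_*s_\beta(\rho)^2 .
\end{equation}
For the upper bound, restrict both integrals to the ball of radius $s_\beta(\rho)$ around $z_a$. For the lower bound take $s^2=\max\{1,2/\mu\}(\F+\beta^{-1})$. Then
\[
e^{-\beta\F}\le\int e^{-\beta V_a}\d\rho\le\rho(B(z_a,s))+e^{-\beta\F-1},
\]
so $\rho(B(z_a,s))\ge e^{-\beta\F-1}\ge e^{-\beta s^2}$. By \eqref{eq:equiv} there is $\eta=\eta(r)\in(0,1)$ such that $\F[\rho]\le\eta$ and $\beta\geq\beta_*$ imply that $\rho$ is admissible.

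Let $\langle\cdot\rangle_a$ denote the average with respect to the symmetric probability measure proportional to $e^{-\beta A_a}\rho\otimes\rho$. Let $Z^a,\m^a,v^a$ be defined like $Z,\m,v$, with $V_a$ in place of $V$. Under this measure, $v^a(x)$ is the conditional mean of $y-x$ given $x$. In continuous as well as in discrete time, the growth of $\F$ will be bounded by
\[
\mathcal D[\rho]:=\sum_a\Big\langle\Big(\nabla V_a(x)-\frac{v^a(x)}{\kappa^2}\Big)\cdot v(x)+\Gamma|v(x)|^2\Big\rangle_a,\qquad
\Gamma:=\frac\nu2\Big(L+\frac1{\kappa^2}\Big).
\]

\begin{proposition}[Dissipation of the free energy]\label{prop:dissipation}
If $\rho$ is admissible, then
\begin{equation}\label{eq:dissipation}
\mathcal D[\rho]\le-\Theta^{-1}(S+I)+\Theta^{-3}\rho(\mathcal O)+\Theta e^{-\Lambda\beta}.
\end{equation}
If $\rho'$ results from $\rho$ by one step of \eqref{eq:scheme}, then $\E\,\F[\rho']\le\F[\rho]+h\mathcal D[\rho]$.
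\end{proposition}

\begin{proof}
Let $\Pi f(x)$ be the conditional mean of $f(y)$ given $x$ under $\langle\cdot\rangle_a$. This is a self-adjoint contraction on $L^2$ of the marginal. It is positive semidefinite because the Gaussian kernel is. Hence $(1-\Pi)^2\le1-\Pi\le1$, which gives
\begin{equation}\label{eq:psd}
\langle|v^a(x)|^2\rangle_a\le Q_a:=\tfrac12\langle|x-y|^2\rangle_a,\qquad
\langle|v(x)-v(y)|^2\rangle_a\le2\langle|v(x)|^2\rangle_a .
\end{equation}
By symmetry and strong convexity,
\[
\langle\nabla V_a(x)\cdot v^a(x)\rangle_a=-\tfrac12\big\langle(\nabla V_a(x)-\nabla V_a(y))\cdot(x-y)\big\rangle_a\le-\mu Q_a .
\]
Assumption (A3) says that $\Gamma<\mu+\kappa^{-2}$. So if $v$ is replaced by $v^a$, the $a$-th summand of $\mathcal D$ is at most
\[
-\mu Q_a+(\Gamma-\kappa^{-2})\langle|v^a|^2\rangle_a\le-cQ_a.
\]
The proof of \eqref{eq:laplace} also shows $|v^a(x)|\le C_*(1+|x|)$. Therefore
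\[
\mathcal D\le\sum_a(-cQ_a+CR_a),\qquad R_a:=\big\langle(1+|x|)\,|v(x)-v^a(x)|\big\rangle_a .
\]

On $B_a\times B_a$ the density of $\langle\cdot\rangle_a$ with respect to $\rho\otimes\rho$ is at least $e^{-C_*r\beta}$, and $\rho(B_a)\ge e^{-r^4\beta}$. Together with $\langle|v|^2\rangle_a\le2Q_a+CR_a$ this gives $S+I\le Ce^{C_*r\beta}\sum_a(Q_a+R_a)$. Hence
\[
\mathcal D\le-\Theta^{-1}(S+I)+C\sum_aR_a .
\]

To estimate $R_a$ we use the identity
\[
Z^a(x)\big(\m(x)-\m^a(x)\big)=\int(\m(x)-y)\,e^{-\beta|x-y|^2/2\kappa^2}\big(e^{-\beta V_a(y)}-e^{-\beta V(y)}\big)\d\rho(y).
\]
The last bracket vanishes on $B(z_a,r_0)$ and has modulus at most one elsewhere. Since $\kappa^2\mu>1$,
\[
\Phi(x,y):=V_a(x)+\frac{|x-y|^2}{2\kappa^2}\ge\frac{|x-z_a|^2+|x-y|^2}{2\kappa^2}.
\]
In particular $(1+|x|+|y|)^2\le Ce^{\Phi}$, and so
\[
R_a\le Ce^{2\beta\F_a}\iint_{|y-z_a|\ge r_0}e^{-(\beta-1)\Phi(x,y)}\d\rho(x)\d\rho(y).
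\]
Here $\F_a\le C_*r^4$ by \eqref{eq:equiv}, and $\Phi\ge r_0^2/4\kappa^2$ on the domain of integration. The pairs with $x\in\mathcal O$ or $y\in\mathcal O$ have mass at most $2\rho(\mathcal O)$. For every other pair, $y$ lies in a ball $B_{a'}$ with $a'\ne a$. Then $\Phi\ge\Lambda-C_*r$, due to the term $|x-y|^2$ if $x\in B_a$, and due to the term $|x-z_a|^2$ otherwise. This proves \eqref{eq:dissipation} for small $r$ and large $\beta$.

For the second claim, let $x',y'$ be the new positions of the particles at $x,y$. For $J<\infty$ we regard $\langle\cdot\rangle_a$ as an average over pairs of indices, and for $J=\infty$ we use two independent copies. Jensen's inequality gives
\[
\E\,\F_a[\rho']\le\F_a[\rho]+\tfrac12\big\langle\E A_a(x',y')-A_a(x,y)\big\rangle_a .
\]
Moreover,
\begin{align*}
\E V_a(x')-V_a(x)&\le h\nabla V_a(x)\cdot v(x)+\tfrac12h\nu L|v(x)|^2,\\
\E|x'-y'|^2-|x-y|^2&\le2h(x-y)\cdot(v(x)-v(y))+h^2|v(x)-v(y)|^2\\
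&\qquad+h\sigma^2d\big(|v(x)|^2+|v(y)|^2\big).
\end{align*}
The last inequality holds trivially if the two indices coincide. By symmetry and \eqref{eq:psd}, the average of its right-hand side is at most $h\langle-4v^a\cdot v+2\nu|v|^2\rangle_a$. Adding up the terms completes the proof.
\end{proof}

\subsection{The Fokker--Planck equation at a fixed temperature}\label{ss:FP}

For $n=1$ the last term in \eqref{eq:dissipation} is absent. The term with $\rho(\mathcal O)$ can be absorbed, since mass enters $\mathcal O$ only at the expense of dissipation.

\begin{theorem}\label{thm:FP}
Assume (A1)--(A3) with $n=1$, $h=0$, and $\sigma\ge0$. For every $M>0$ there are $s_0,C>0$ with the following property. If $W_2(\rho_0,\delta_{z_1})\le M$ and $s_\beta(\rho_0)\le s_0$, then every weak solution of \eqref{eq:FP} satisfies
\begin{equation}\label{eq:FPbound}
W_2(\rho_t,\delta_{z_1})\le e^{-\lambda t/2}\,W_2(\rho_0,\delta_{z_1})+Cs_\beta(\rho_0)\qquad\text{for all }t\ge0 .
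\end{equation}
Moreover, there is a point $y$ with $|y-z_1|\le Cs_\beta(\rho_0)$ such that $W_2(\rho_t,\delta_y)=O(e^{-\lambda t/4})$ as $t\to\infty$, where the implied constant may depend on the solution.
\end{theorem}

In particular, for all large $\beta$ the theorem applies to any $\rho_0$ with finite second moment and $z_1\in\operatorname{supp}\rho_0$.

\begin{proof}
Let $z_1=0$. For small $s_0$ we have $\beta\ge s_0^{-2}\ge\beta_*$ and $\F[\rho_0]<\eta$. The map $t\mapsto\F[\rho_t]$ is continuous. Let $T\in(0,\infty]$ be the first time it reaches $\eta$.

On $[0,T)$ the measures are admissible, so $|v_t(x)|\le C_*(1+|x|)$. By the usual cutoff argument, second moments are locally bounded in time, and the weak formulation extends to $C^2$ functions with bounded Hessian. We may also test $\rho_t\otimes\rho_t$ with $e^{-\beta A_1}$, whose derivatives up to order two have Gaussian decay. Since $\Delta_xe^{-\beta A_1}\ge-\beta d(L+\kappa^{-2})e^{-\beta A_1}$, we obtain
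\[
\frac{\mathrm d}{\mathrm dt}\F[\rho_t]\le\big\langle\nabla_xA_1(x,y)\cdot v_t(x)+\Gamma|v_t(x)|^2\big\rangle_1=\mathcal D[\rho_t]
\]
for almost every $t<T$.

\emph{Step 1: Uniform bound.} Let $f$ be smooth and convex with $f=0$ on $[0,r^2/4]$ and $f'=1$ on $[r^2,\infty)$. Then
\[
G:=\int f(|x|^2)\d\rho_t\ge c\int_{\mathcal O}(1+|x|^2)\d\rho_t .
\]
By Lemma~\ref{lem:laplace}(i), $2x\cdot v+\nu|v|^2\le-\frac\lambda2|x|^2$ for $|x|\ge r/2$. Using $f(u)\le uf'(u)$ we get
\[
\dot G=\int f'(|x|^2)\big(2x\cdot v+\nu|v|^2\big)+2\sigma^2f''(|x|^2)|x|^2|v|^2\d\rho_t\le-\frac\lambda2G+CI .
\]
With \eqref{eq:dissipation} it follows that
\begin{equation}\label{eq:FPlyap}
\frac{\mathrm d}{\mathrm dt}\big(\F+\Theta^{-2}G\big)\le-c\,\Theta^{-2}(S+G).
\end{equation}
Thus $\F[\rho_t]\le\F[\rho_0]+\Theta^{-2}M^2\le Cs_\beta(\rho_0)^2$, where from now on $C$ may depend on $M$. For small $s_0$ this is less than $\eta/2$. So $T=\infty$, and $s_\beta(\rho_t)\le\bar s:=Cs_\beta(\rho_0)$ for all $t$. By Lemma~\ref{lem:laplace}(i), the function $u:=(\bar s^2+\int|x|^2\d\rho_t)^{1/2}$ satisfies $\dot u\le-\frac\lambda2u+C\bar s$. This proves \eqref{eq:FPbound}.

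\emph{Step 2: Consensus.} Let $\bar x$ be the mean of $\rho_t$ and $U:=\int|x-\bar x|^2\d\rho_t$. We have $U\le S+CG$, so $U$ is integrable in time by \eqref{eq:FPlyap}. Hence $U<\Theta^{-3}$ at some time.

As long as $U\le\Theta^{-3}$, the argument of Lemma~\ref{lem:cluster} gives $|\bar x|\le r^2+\sqrt{\Theta U}\le2r^2$. Consequently
\[
\rho_t(\mathcal O)\le CU,\qquad S\le U,\qquad|\bar x-\cc_1|=\Big|\int_{\mathcal O}(x-\cc_1)\d\rho_t\Big|\le CU .
\]
Lemma~\ref{lem:cluster} now yields $|\m(x)-\bar x|\le C\Theta U$ on $B_1$. On $\mathcal O$, Lemma~\ref{lem:laplace} gives
\[
2(x-\bar x)\cdot v+\nu|v|^2\le-(\lambda-C_*r)|x|^2\le-\tfrac34\lambda|x-\bar x|^2 .
\]
Using \eqref{eq:young} on $B_1$, we conclude that
\[
\dot U=\int2(x-\bar x)\cdot v+\nu|v|^2\d\rho_t\le-\tfrac34\lambda U+C\Theta^2U^2\le-\tfrac12\lambda U .
\]
So $U$ stays below $\Theta^{-3}$ and is $O(e^{-\lambda t/2})$. The same bounds show $|\dot{\bar x}|^2\le\int|v|^2\d\rho_t\le CU$. Hence $\bar x$ converges to some $y$ at rate $e^{-\lambda t/4}$. The bound on $|y|$ follows from \eqref{eq:FPbound}.
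\end{proof}

\subsection{Particles between the clusters}

For the rest of this section let $\sigma,h>0$. If $n\ge2$, the drift can vanish in $\mathcal O$, at points where the attractions of several clusters cancel. The noise vanishes there too. The next lemma shows that the set where the drift is small is thin.

\begin{lemma}\label{lem:thin}
There is $t_0>0$, depending only on the data and $r$, such that for every admissible $\rho$ the sets $\mathcal N_t:=\{x\in\mathcal O:|v(x)|\le t\}$ satisfy
\begin{equation}\label{eq:thin1}
\int_{\mathcal N_{t_0}}|v(x)|^{-1/2}\d x\le C .
\end{equation}
If $X$ is a Gaussian vector with arbitrary mean and covariance $\varsigma^2\mathbb I$, $\varsigma>0$, then
\begin{equation}\label{eq:thin2}
\E\big[\one_{\mathcal O}(X)|v(X)|^{-1/2}\big]\le C+C(\beta\varsigma)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:laplace}(i), $\mathcal N_1$ lies in a fixed ball $B(0,R)$. Let $q_j(x)$ be the variance of the $j$-th coordinate under $P_x$. Differentiating under the integral gives
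\[
\partial_jv_j=\beta\kappa^{-2}q_j-1\ge-1,
\]
and $\partial_jq_j$ is $\beta\kappa^{-2}$ times the third central moment of that coordinate. On $B(0,R+1)$ we have $Z\ge e^{-C\beta}$ by \eqref{eq:laplace}. The Gaussian factor in $P_x$ then shows that $\int_{|y|>R'}|y|^3\d P_x\le1$ for some $R'$ independent of $\beta$. Hence $|\partial_jq_j|\le C\beta$ on $B(0,R+1)$.

By Lemma~\ref{lem:laplace}(iii) there is $c_1>0$ such that, for small $t_0$ and $t\le t_0$, the set $\mathcal N_t$ is the union of the sets $\mathcal N_t^j:=\mathcal N_t\cap\{q_j\ge c_1\}$, $j=1,\dots,d$. Take $x\in\mathcal N_t^j$ and put $\phi(u):=v_j(x+ue_j)$. Then $|\phi(0)|\le t$ and $\phi'\ge-1$ everywhere. For large $\beta$ we also have $\phi'(u)\ge c_2\beta$ for $|u|\le c_3/\beta$. If $4t_0\le c_2c_3$, these facts imply
\[
|\phi(u)|>t\qquad\text{for }\frac{2t}{c_2\beta}<|u|\le t_0 .
\]
So every segment of length $t_0$ parallel to $e_j$ meets $\mathcal N_t^j$ in a set of length at most $Ct/\beta$. Since $\mathcal N_t^j\subset B(0,R)$, the same holds for every line parallel to $e_j$. By Fubini's theorem, $\mathcal N_t$ has Lebesgue measure at most $Ct$, and $\Prob(X\in\mathcal N_t)\le Ct/(\beta\varsigma)$ for $t\le t_0$. Both claims follow from the layer cake formula.
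\end{proof}

This leads to a drift condition of Foster--Lyapunov type, cf.\ \cite{MT}. With $M_r:=(r+2r^2)^2$ and a small constant $\alpha>0$ we define, for the scheme \eqref{eq:scheme},
\[
g(x):=\one_{\mathcal O}(x)\big(|x|^2+|v(x)|^{-1/2}\big),\qquad
G:=M_r\,\rho(\mathcal O)+\alpha\int g\d\rho,\qquad H:=S+G .
\]

\begin{proposition}[Contraction of the clusters]\label{prop:step}
Let $\rho$ be admissible for $\beta$ with $G<\infty$, and let $\rho'$ result from one step of \eqref{eq:scheme}. Let primed quantities be computed from $\rho'$ and some $\beta'\ge\beta$, and let $\chi$ be the indicator that $\rho'$ is admissible for $\beta'$. Then
\begin{align}
\E[\chi G']&\le(1-c)G+CI,\label{eq:stepG}\\
\E[\chi H']&\le(1-c)H+C\Theta^2e^{-2\Lambda\beta}\qquad\text{if }\Theta^3H\le1.\label{eq:stepH}
\end{align}
Moreover, a particle at $x\in B_a$ leaves $B_a$ with probability at most $C|v(x)|^2$.
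\end{proposition}

\begin{proof}
Consider a particle at $x$ and write $v=v(x)$. Its new position $x'$ is Gaussian with mean $x+hv$ and covariance $\sigma^2h|v|^2\mathbb I$.

\emph{Step 1: Removing the self-interaction.} For $J<\infty$ let $\rho^-$ be the empirical measure of the other $J-1$ particles after the step, and let $v^-:=v_{\beta'}[\rho^-]$. These are independent of $x'$. Suppose that $\chi=1$ and $x'\in\mathcal O$, which forces $J\geq2$. Then $\rho^-$ is admissible for $\beta'$, and
\[
v'(x')=(1-p)\,v^-(x'),\qquad p:=\frac{e^{-\beta'V(x')}}{JZ'(x')}\le\exp\Big(-\beta'(K-1-C_*r)\frac{r^2}{2\kappa^2}\Big)\le\frac12,
\]
by (A1) and \eqref{eq:laplace}. Thus $|v'(x')|\ge\frac12|v^-(x')|$, and Lemma~\ref{lem:thin} can be applied conditionally on $\rho^-$. For $J=\infty$ we simply take $\rho^-=\rho'$, which is deterministic.

\emph{Step 2: The function $g$.} By Lemma~\ref{lem:laplace}(i),
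\[
\E|x'|^2=|x|^2+h(2x\cdot v+\nu|v|^2)\le(1-\tfrac12h\lambda)|x|^2+C.
\]
Together with \eqref{eq:thin2} this gives, for large $\beta$ and $v\ne0$,
\begin{equation}\label{eq:g}
\E[\chi g'(x')]\le(1-c_4)\big(|x|^2+|v|^{-1/2}\big)+C_4 .
\end{equation}
For $x\in B_a$ we claim that
\begin{equation}\label{eq:leave}
\Prob(x'\notin B_a)+\E[\chi g'(x')]\le C|v|^2 .
\end{equation}
This is trivial for $v=0$. If $|v|$ exceeds a small constant, it follows from \eqref{eq:g}. In the remaining case $|x-z_a|<r/2$ by Lemma~\ref{lem:laplace}(ii), and $h|v|\le r/4$. The density of $x'$ at $y\notin B_a$ is then at most
\[
C|v|^{-d}e^{-c|y-z_a|^2/|v|^2}\le C|v|^2e^{-|y-z_a|^2},
\]
and \eqref{eq:leave} follows from \eqref{eq:thin1}.

\emph{Step 3: Particles in $\mathcal O$.} Given points $w_a$ with $|w_a-z_a|\le2r^2$, let $\psi(y):=|y-w_a|^2$ on $B_a$ and $\psi:=M_r$ on $\mathcal O$. For small $r$ we have
\begin{equation}\label{eq:psi}
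\psi\le M_r,\qquad\psi\le\tfrac12M_r\ \text{ on }B(z_1,r/2),\qquad\psi\le(1+C_*r)\,|\cdot-w_a|^2\ \text{ for all }a .
\end{equation}
We claim that, for small $\alpha$ and $x\in\mathcal O$ with $v\neq0$,
\begin{equation}\label{eq:outer}
\E\big[\psi(x')+\alpha\chi g'(x')\big]\le(1-c)\big(M_r+\alpha g(x)\big).
\end{equation}
Suppose first that $g(x)\le2C_4/c_4$. Then $|x|\le C$ and $c\le|v|\le C$. So $x'$ lies in $B(z_1,r/2)$ with probability at least some constant $q>0$, which does not depend on $\alpha$. The left-hand side of \eqref{eq:outer} is at most $(1-\frac q2)M_r+\alpha(1-c_4)g(x)+\alpha C_4$, and it suffices to take $\alpha C_4\le qM_r/4$. If $g(x)>2C_4/c_4$, the left-hand side is at most $M_r+\alpha(1-\frac{c_4}2)g(x)$. This implies \eqref{eq:outer} because now $\alpha g(x)\ge c(M_r+\alpha g(x))$.

Since $M_r\one_{\mathcal O}\le\psi$, integrating \eqref{eq:leave} and \eqref{eq:outer} with $w_a=z_a$ proves \eqref{eq:stepG}.

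\emph{Step 4: Proof of \eqref{eq:stepH}.} If $\Theta^3H\le1$, Lemma~\ref{lem:cluster} allows the choice $w_a=\cc_a$. Barycenters minimize mean squared distances, so $H'\le\int(\psi+\alpha g')\d\rho'$. For $x\in B_a$, the estimates \eqref{eq:psi}, \eqref{eq:young}, and \eqref{eq:leave} give
\begin{align*}
\E\big[\psi(x')+\alpha\chi g'(x')\big]
&\le(1+C_*r)(1-\tfrac34h\lambda)|x-\cc_a|^2+C|\m(x)-\cc_a|^2+\alpha C|v|^2\\
&\le(1-\tfrac14h\lambda)|x-\cc_a|^2+C|\m(x)-\cc_a|^2,
\end{align*}
if first $r$ and then $\alpha$ is small. By Lemma~\ref{lem:cluster},
\begin{equation}\label{eq:meanH}
|\m(x)-\cc_a|^2\le C\Theta^2\big(H^2+e^{-2\Lambda\beta}\big)\le C\Theta^{-1}H+C\Theta^2e^{-2\Lambda\beta}.
\end{equation}
Integrating these bounds and \eqref{eq:outer} against $\rho$ proves \eqref{eq:stepH}.
\end{proof}

\subsection{Convergence to all global minimizers}\label{ss:convergence}

From now on a subscript $k$ indicates that a quantity is computed from $\rho_k$ and $\beta_k$, and $\E_k$ is the conditional expectation given the swarm up to step $k$. For $J=\infty$ all functionals of $\rho_k$ are deterministic.

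\begin{theorem}\label{thm:main}
Assume (A1)--(A3) with $\sigma,h>0$. Let $b>b_*$ if $n\ge2$, and $b\ge0$ if $n=1$. Let the particles be initialized independently with a law which has a finite second moment and a bounded density that is bounded away from zero near $\Z$. Then there is $C>0$ such that the following holds for all $J\in\N\cup\{\infty\}$, $\beta_0\ge2$, and $\varepsilon\in(0,1]$. With probability at least
\[
1-\frac{C}{\varepsilon^2}\Big(\frac{\log\beta_0}{\beta_0}+J^{-2/d}\Big)
\]
all particles of \eqref{eq:scheme} converge, and there are weights $p_a>0$ and points $y_a$ with $|y_a-z_a|\le\varepsilon$ such that
\[
W_2\Big(\rho_k,\sum_{a=1}^np_a\delta_{y_a}\Big)\to0\qquad\text{as }k\to\infty .
\]
For $J=\infty$ this means that, whenever the bound is positive, the laws converge as stated and the particle converges almost surely.
\end{theorem}

\begin{proof}
We have $\Theta_k=\Theta_0(1+k)^{C_0rb}$. Put $\omega_k:=\Theta_k^3e^{-\Lambda\beta_k}$. Since $b\Lambda>1$ or $n=1$, we can choose $r$ so small that
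\[
\sum_k\Theta_k^{-5}=\infty,\qquad\sum_k\omega_k\le Ce^{-c\beta_0}.
\]
Write $\mathsf e:=\log\beta_0/\beta_0+J^{-2/d}$. Constants may now depend on the initial law. We may assume that $\mathsf e/\varepsilon^2$ is small, since otherwise there is nothing to prove. In particular $\beta_0\ge\beta_*$.

\emph{Step 1: No minimizer is lost.} Let $\tau:=\inf\{k:\F_k>\eta\}$ and
\[
\mathcal L_k:=\F_{k\wedge\tau}+\Theta_k^{-2}G_k\one_{k<\tau}+h\sum_{j\ge k}\Theta_je^{-\Lambda\beta_j}\ge0 .
\]
Both $\F$ and $\Theta^{-2}$ are nonincreasing in $\beta$. Hence Proposition~\ref{prop:dissipation} and \eqref{eq:stepG} give
\begin{equation}\label{eq:super}
\E_k\mathcal L_{k+1}\le\mathcal L_k-c\,\Theta_k^{-2}H_k\one_{k<\tau}.
\end{equation}

We estimate $\mathcal L_0$. Let $s$ lie between $C(\log\beta_0/\beta_0)^{1/2}$ and a small constant. The initial law gives each ball $B(z_a,s)$ mass at least $cs^d\ge2e^{-\beta_0s^2}$. Chernoff's bound yields $\Prob(s_{\beta_0}(\rho_0)>s)\le ne^{-cJs^d}$. Integrating in $s$ and using \eqref{eq:equiv}, we obtain $\E\min\{\F_0,1\}\le C\mathsf e$. Next, $\E[G_0\one_{0<\tau}]\le C$. This follows from Step 1 in the proof of Proposition~\ref{prop:step}, from \eqref{eq:thin1}, and from the assumptions on the initial law. Altogether $\E\min\{\mathcal L_0,1\}\le C\mathsf e$.

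We apply the maximal inequality for nonnegative supermartingales conditionally on the initial positions. It shows that, for a small constant $c_5$, the event $\mathcal A:=\{\sup_k\mathcal L_k\le c_5\varepsilon^2\}$ has probability at least $1-C\mathsf e/\varepsilon^2$. On $\mathcal A$ we have $\tau=\infty$, and $s_{\beta_k}(\rho_k)\le\varepsilon$ for all $k$ by \eqref{eq:equiv}.

\emph{Step 2: The clusters collapse.} Let $Y_k:=\Theta_k^3H_k\one_{k<\tau}$. By \eqref{eq:super}, $\sum_k\Theta_k^{-5}Y_k<\infty$ almost surely, and so $\liminf_kY_k=0$. Since $\Theta_{k+1}/\Theta_k\to1$, \eqref{eq:stepH} implies for all large $k$ that
\begin{equation}\label{eq:Y}
\E_kY_{k+1}\le(1-c)Y_k+\omega_k^2\qquad\text{on }\{Y_k\le1\}.
\end{equation}
Therefore $\min\{Y_k,1\}+\sum_{j\ge k}\omega_j^2$ is a nonnegative supermartingale for large $k$. It converges, and hence $Y_k\to0$ almost surely.

Fix a large $j$ and let $u_k:=\E[Y_k;\,Y_j,\dots,Y_k\le1]^{1/2}$ for $k\ge j$. By \eqref{eq:Y}, $u_{k+1}\le\sqrt{1-c}\,u_k+\omega_k$, so $\sum_ku_k<\infty$. Thus $\sum_k\sqrt{Y_k}$ is almost surely finite on $\{\sup_{k\ge j}Y_k\le1\}$. Letting $j\to\infty$ shows that it is almost surely finite.

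\emph{Step 3: The particles converge.} On $\mathcal A$, the estimate \eqref{eq:meanH} and the linear growth of $v$ give for large $k$
\begin{equation}\label{eq:speed}
\int|v_k|^2\d\rho_k\le CH_k+C\Theta_k^2e^{-2\Lambda\beta_k}\le C\Theta_k^{-3}(Y_k+\omega_k^2).
\end{equation}
So $\sum_k\|v_k\|_{L^2(\rho_k)}<\infty$. For $J<\infty$ it follows that $\sum_k\E_k|x^{(i)}_{k+1}-x^{(i)}_k|<\infty$. A series of nonnegative adapted terms converges almost surely on the event where the series of their conditional expectations does. Hence all particles converge almost surely on $\mathcal A$. For $J=\infty$ the increments are summable in $L^2$, and the particle converges in $L^2$ and almost surely.

In both cases $\rho_k$ has a limit in $W_2$. Since $H_k\to0$, this limit has the form $\sum_ap_a\delta_{y_a}$ with $p_a=\lim_k\rho_k(B_a)$. Lemma~\ref{lem:cluster} gives $|y_a-z_a|\le\varepsilon$. If $J<\infty$, admissibility implies $p_a\ge1/J$. If $J=\infty$, we use $\rho_k(B_a)\ge\Theta_k^{-1}$, the last claim of Proposition~\ref{prop:step}, and \eqref{eq:speed}. For large $k$ they give
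\[
p_a\ge\Theta_k^{-1}-C\Theta_k^{-3}\sum_{j\ge k}(Y_j+\omega_j^2)>0 .\qedhere
\]
\end{proof}

\subsection{Sharpness of the cooling rate}\label{ss:sharp}

Below the critical constant the attraction between the two nearest clusters is not summable. We show that the motion inside the clusters cannot compensate for it.

\begin{theorem}\label{thm:sharp}
Assume (A1)--(A3) with $\sigma,h>0$, $n\ge2$, and $0\le b<b_*$. There is $\varepsilon>0$ such that for all $J<\infty$, all $\beta_0>0$, and all initial positions the following event has probability zero: all particles converge, all limits lie in $\bigcup_aB(z_a,\varepsilon)$, and each of these balls contains a limit.
\end{theorem}

\begin{proof}
We take $\varepsilon=r^2$. Let first $b=0$. On the event in question the drifts converge, since $V$ is continuous near $\Z$. Consider a particle whose limit is an extreme point of the convex hull of all limits. Its limiting drift is nonzero. Its increments can therefore tend to zero only if $\xi_k^{(i)}$ converges, which has probability zero.

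Now let $0<b\Lambda<1$ and fix a large $k_0$. Suppose that at step $k_0$ all particles lie in $\bigcup_aB(z_a,\varepsilon)$ and every ball is occupied. Let $\tau$ be the first later step at which some particle is outside its ball. It suffices to show $\Prob(\tau=\infty)=0$, conditionally on any such configuration. Constants may now depend on $J$, $\beta_0$, and $k_0$, and all sums start at $k_0$. For $k_0\le k<\tau$ the measure $\rho_k$ is admissible, $G_k=0$, and $\F_k\le C$.

\emph{Step 1: The spread of the clusters.} The process $Y_k:=\Theta_k^3S_k\one_{k<\tau}$ satisfies \eqref{eq:Y}, for the same reason as before. Let $\Omega_N:=1+\sum_{k\le N}\omega_k^2$. Summing the resulting inequality for $\min\{Y_k,1\}$ gives
\[
\sum_{k\le N}\E[Y_k;\,Y_k\le1]\le C\Omega_N .
\]
Say that an excursion starts when $Y_k>1$ and ends at the next step with $Y_k<1/2$. The conditional mean increments of $\min\{Y_k,1\}$ are at most $\omega_k^2$. By Doob's upcrossing argument, the expected number of excursions which start up to step $N$ is at most $C\Omega_N$.

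During an excursion we have $k<\tau$ and $S_k\ge\frac12\Theta_k^{-3}$. If $5C_0r<\Lambda$, Proposition~\ref{prop:dissipation} then gives $\E_k\F_{k+1}\le\F_k-\frac h4\Theta_k^{-4}$. Since $\F\ge0$, and $\F\le C$ at the start of an excursion, the conditional expectation of its length up to step $N$ is at most $C\Theta_N^4$. Hence $\sum_{k\le N}\Prob(Y_k>1)\le C\Theta_N^4\Omega_N$. As $S_k\le1$, we conclude that
\begin{equation}\label{eq:spread}
\sum_{k\le N}\E[S_k;\,k<\tau]\le C\Theta_N^4\Omega_N .
\end{equation}

\emph{Step 2: One cluster drifts away.} Call two minimizers neighbors if they attain the minimum in the definition of $\Lambda$. Choose a unit vector $e$ such that the numbers $e\cdot z_a$ are distinct. Among the minimizers which have a neighbor, let $z_a$ have the smallest value $e\cdot z_a$.

Let $k<\tau$ and $x\in B_a$, and take the scalar product of \eqref{eq:split} with $e$. For small $r$, the ball around each neighbor contributes at least $ce^{-(\Lambda+C_*r)\beta_k}$ to the second integral. The remaining balls contribute at least $-Ce^{-(\Lambda'-C_*r)\beta_k}$, where $\Lambda'>\Lambda$ does not depend on $r$. Since $e^{-C_*r\beta_k}\le Z(x)\le1$, we obtain
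\[
e\cdot(\m_k(x)-\cc_{a,k})\ge\Theta_k^{-1}e^{-\Lambda\beta_k}-\Theta_kS_k .
\]
Let $X_k$ be the average of $e\cdot x_k^{(i)}$ over the particles which lie in $B_a$ at step $k_0$. It follows that
\[
\E_kX_{k+1}-X_k\ge h\big(\Theta_k^{-1}e^{-\Lambda\beta_k}-\Theta_kS_k\big)\qquad\text{on }\{k<\tau\}.
\]
On the other hand, $X_k$ and the drifts are bounded before $\tau$, so
\[
\E|X_{(N+1)\wedge\tau}|\le C+C\,\E\max_{k\le N,\,i\le J}|\xi_k^{(i)}|\le C\log N.
\]
Summing over $k$ and using \eqref{eq:spread} gives
\[
\Prob(\tau=\infty)\sum_{k\le N}\Theta_k^{-1}e^{-\Lambda\beta_k}\le C\log N+C\Theta_N^5\Omega_N .
\]
With $\theta:=C_0rb$ this implies, for large $N$,
\[
\Prob(\tau=\infty)\,N^{1-b\Lambda-\theta}\le CN^{11\theta+(1-2b\Lambda)_+}\log N .
\]
We choose $r$ so small that $12\theta<\min\{b\Lambda,1-b\Lambda\}$ and let $N\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[A multimodal Rastrigin function]
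One of the test problems in \cite{BRW} is $V(x)=\frac18\prod_{a=1}^3R(x-z_a)$ on $\R^2$, where $R(x)\ge|x|^2$ is the Rastrigin function and $\Z=\{(0,0),(3,2),(-1,-3.5)\}$. The smallest squared distance between minimizers is $13$. The two factors which do not belong to the nearest minimizer are therefore at least $13/4$, so $V\ge\frac{169}{128}D^2$. Thus (A1) and (A2) hold for $\kappa>8/13$, and the critical cooling constant is $b_*=2\kappa^2/13$.
\end{example}

\begin{example}[Zero temperature]
Let $\Z=\{0\}$ and replace $\m(x)$ by a measurably selected minimizer $p(x)$ of $y\mapsto V(y)+|x-y|^2/2\kappa^2$. Comparison with $y=0$ shows that (A1) implies
\[
|x-p(x)|^2+K|p(x)|^2\le|x|^2 .
\]
If $V$ is $\mu$-strongly convex, then $(x-p(x))\cdot p(x)\ge\kappa^2\mu|p(x)|^2$, and the same inequality holds for every $\kappa>0$ with $K=1+2\kappa^2\mu$. In both cases \eqref{eq:algebra} gives
\[
W_2(\rho_t,\delta_0)\le e^{-\lambda t/2}W_2(\rho_0,\delta_0)\qquad\text{whenever }\sigma^2d<2 .
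\]
This contains the convergence theorem of \cite{BRW}, and no derivatives of $V$ are needed.
\end{example}

\begin{example}[The bias at positive temperature]
Let $V(x)=\frac\ell2|x|^2$ and $\sigma=0$. For the Gaussian measure $\rho$ with mean $\bar x$ and covariance $\frac{\kappa^2}{\beta u}\mathbb I$ one computes $\m(x)=(x+u\bar x)/(1+K+u)$. So \eqref{eq:FP} has Gaussian solutions with
\[
\dot{\bar x}=-\frac{K\bar x}{1+K+u},\qquad\dot u=\frac{2u(K+u)}{1+K+u}.
\]
Here $u\to\infty$, and $\bar x\sqrt{u/(K+u)}$ is conserved. The solution with initial mean $\bar x_0$ and covariance $\mathbb I$ therefore converges to $\delta_y$ with $y=\bar x_0/\sqrt{1+\beta\ell}$. Hence the limit is in general not the exact minimizer, and the bound $O(\sqrt{\log\beta/\beta})$ from Theorem~\ref{thm:FP} is optimal up to the logarithm.
\end{example}

\begin{example}[Narrow kernels]
Take the same $V$ and $\sigma=0$, but with $\kappa^2\ell<1$. Let $\rho_0=\frac12(\delta_0+\delta_{x_0})$ with $x_0\ne0$, so that $s_\beta(\rho_0)=\beta^{-1/2}$. In a fixed neighborhood of this configuration, each atom gives the other a relative weight of at most $e^{-c\beta}$. Both atoms thus stay almost at rest for exponentially long times, and \eqref{eq:FPbound} fails for every positive rate independent of $\beta$. So the constant $1$ in the condition $\kappa^2\ell>1$ cannot be lowered in Theorem~\ref{thm:FP}, even for quadratic objectives.
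\end{example}

\section{Conclusion and outlook}

We proved that the polarized CBO algorithm converges with high probability to one consensus point per global minimizer if it is cooled at a logarithmic rate above $b_*$, and that finite swarms cannot do so below this rate. For a unique minimizer, both the algorithm and the Fokker--Planck equation converge at a fixed temperature.

Several questions remain open. The accuracy $J^{-1/d}$ in Theorem~\ref{thm:main} is the resolution of the initial sample, so our bound does not quantify what finite swarms gain by exploration. Proposition~\ref{prop:step} relies on Gaussian increments, and its constants degenerate as $h\to0$. For this reason we make no claim about \eqref{eq:FP} with several minimizers. We have also not treated the borderline case $b=b_*$, the necessity of $b\ge b_*$ for $J=\infty$, or kernels with $\kappa^2\ell\le1$ at positive temperature.

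\end{document}
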